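# The VC Dimension of k-fold Union via Paths in the Cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Eisenstat and Angluin that the $O(dk\log k)$ bound on the VC dimension of $k$-fold unions is tight up to a constant factor. The concepts are paths in the Boolean cube, and the proof is explicit, self-contained, and valid for all $d\ge 2$.

Keywords: VC dimension, unions of concepts, hypercube, increasing paths

## 1 Concepts and Shattering

A **concept class** $\mathcal C$ over a set $X$ is a family of subsets of $X$. Its members are **concepts**, and the elements of $X$ are **points**. A set $Y\subseteq X$ is **shattered** by $\mathcal C$ if each of its subsets has the form $c\cap Y$ with $c\in\mathcal C$. The **VC dimension** of $\mathcal C$ [11] is the supremum of the sizes of the shattered sets.

## 2 Bounds for k-fold Unions

The **$k$-fold union** $\mathcal C^k_\cup$ consists of all unions of $k$ concepts of $\mathcal C$, with repetition allowed. Blumer *et al.* [1] prove that for $k\ge2$ its VC dimension is $O(dk\log k)$, where $d$ is that of $\mathcal C$. (All logarithms are binary.) Eisenstat and Angluin [4] match this bound for $d\ge5$, using a random class and a greedy cover, and Eisenstat [3] extends their result to $d\ge2$.

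Csikós, Mustafa, and Kupavskii [2] give a deterministic proof with halfspaces. It rests on a lemma of Kupavskii, Mustafa, and Pach [7] about rectangle families that go back to Pach and Tardos [8]. The simplest earlier proof we know comes from the recent treatment by Kalmanovich and Kontorovich [6, Lemmas 3.1–3.3]. They select rectangles in a grid by means of a switching network and then lift the grid to $\mathbb R^4$.

We prove the theorem of [4] in the following form.

**Theorem 1.** *For all integers $d\ge2$ and $k\ge1$, some concept class $\mathcal C$ of VC dimension at most $d$ has a $k$-fold union of VC dimension at least $\frac1{24}\,dk\log k$.*

Our argument shares its switching mechanism with [6], but needs no rectangles, lifting, or facts about halfspaces. Sections 3–5 contain the whole proof and rely on no cited result. Section 6 compares the two arguments.

## 3 Preliminaries

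The **$n$-cube** is the graph on $\{0,1\}^n$ in which two words are adjacent if they differ in exactly one coordinate, called the **direction** of the edge. There are $n2^{n-1}$ edges, and no two edges of the same direction meet. If $j$ is not the direction of an edge $e$, we write $e_j$ for the common $j$th coordinate of its ends.

A path is **increasing** if the directions of its edges strictly increase along it. We identify a path with its set of edges, which may be empty.

## 4 Two Sufficient Properties

We look for a concept class $\mathcal P$ over a large set $X$ with two properties:

1. Among any three points of a concept, one belongs to every concept that contains the other two.
2. Every subset of $X$ is a union of $k$ concepts.

Disjoint copies then supply the factor $d$, as in [4, Lemma 4] and [10].

**Lemma 2.** *If $\mathcal P$ has Properties 1 and 2, then for each integer $\ell\ge1$ there is a class $\mathcal C$ of VC dimension at most $2\ell$ such that $\mathcal C^k_\cup$ shatters $\ell|X|$ points.*

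*Proof.* Take $\ell$ disjoint copies of $X$, and let a concept of $\mathcal C$ be a union of one $\mathcal P$-concept from each copy. By Property 1, no three points in one copy are shattered, so a shattered set has at most $2\ell$ points.

Given any set of points, write its part in each copy as a union of $\mathcal P$-concepts numbered $1,\dots,k$. Merging the concepts that have the same number expresses the set as a union of $k$ concepts of $\mathcal C$. □

## 5 The Construction

Let $n:=\lfloor\log k\rfloor$. Let $X$ be the set of edges of the $n$-cube, and let $\mathcal P$ be the class of increasing paths.

*Proof of Property 1.* Let $e,f,g$ occur in this order on an increasing path, and let $j$ be the direction of $f$. Then $e_j\ne g_j$, so any increasing path through $e$ and $g$ has an edge $f'$ of direction $j$ between them. On either path, the coordinates above $j$ do not change before the step in direction $j$, and the coordinates below $j$ do not change after it. Thus $f$ and $f'$ both agree with $e$ above $j$ and with $g$ below $j$. Hence $f'=f$. □

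*Proof of Property 2.* Given $S\subseteq X$, place one token on each vertex. Go through the edges of $S$ in order of direction, breaking ties arbitrarily, and swap the two tokens at the ends of each edge. Since edges of the same direction do not meet, every token travels along an increasing path. The edges crossed are exactly those of $S$, so $S$ is the union of these $2^n\le k$ paths. □

*Proof of Theorem 1.* For $k=1$ the bound is $0$, so let $k\ge2$. Lemma 2 with $\ell:=\lfloor d/2\rfloor$ gives a class of VC dimension at most $d$ whose $k$-fold union shatters

$$\ell\cdot n\cdot 2^{n-1}\ \ge\ \frac d3\cdot\frac{\log k}{2}\cdot\frac k4\ =\ \frac{dk\log k}{24}$$

points. □

## 6 Discussion

Each ingredient has a precedent. Increasing paths are the familiar bit-fixing routes in the cube. The token argument is Friedgut's proof, reported by Winkler [12], of the Graham–Kleitman theorem on increasing trails [5]. The forced middle point of Property 1 is the usual reason that unique shortest paths have VC dimension at most 2 (see [9, Theorem 2]), and Pach and Tardos use it for rectangles [8, Lemma 2.2].

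To see the connection with [6, 7], write an edge as a word with $*$ in its direction. The increasing path from $x$ to $y$ is then

$$\{\,y_1\cdots y_{j-1}*x_{j+1}\cdots x_n \mid x_j\ne y_j\,\}. \tag{1}$$

It crosses a given edge **upward**, from 0 to 1, exactly when $x$ has a prescribed suffix and $y$ has a prescribed prefix. Up to relabeling, these sets of pairs $(x,y)$ are the rectangles of [6, Lemma 3.1], and our edges are the switches in its proof.

The simplification lies in taking the switches themselves as points and the routes through them as concepts. There is then no need to encode words as intervals, to track input and output words through a network, or to prove that each rectangle records the state of its switch. The required union is just the set of edges that were used. The bound on the VC dimension comes directly from the paths, which removes the lifting as well.

As in [4], the same lower bound holds for two other operations. Complementing every concept gives it for $k$-fold intersections. For symmetric differences, keep only the upward edges of each path. Property 1 survives, because $e_j=0$ and $g_j=1$ force $f$ to be crossed upward. Each edge of $S$ is crossed upward by exactly one token, so the unions become disjoint, and empty concepts pad them to $k$ terms.

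A small change to the construction improves the constant. It is analogous to letting families of boxes share a coordinate axis (compare [2, 7]).

**Proposition 3.** *If $d\ge2$ and $k=2^n$, then some class of VC dimension at most $d$ has a $k$-fold union of VC dimension $\frac12(d-1)k\log k$.*

*Proof.* Take $d-1$ copies of the $n$-cube. Let a concept consist of one increasing path in each copy, all starting at the same word $x$. Grouping the tokens by starting word shows that the $k$-fold union shatters all $(d-1)n2^{n-1}$ edges.

Suppose that a concept contains a set $Y$ of $d+1$ edges. Call an edge of $Y$ *last* if it has the largest direction among the edges of $Y$ in its copy. At least two edges $e,f\in Y$ are not last. Let their directions be $i\le j$, and let $e',f'$ be the last edges in their respective copies.

Consider any concept containing $Y\setminus\{f\}$, and hence $e,e',f'$. By (1), the edge $e$ determines $x_{i+1},\dots,x_n$, and $x_i=1-e'_i$. The edge $f'$ determines $y_1,\dots,y_j$, where $y$ is the end of the path in the copy containing $f$. Membership of $f$ depends only on $x_j,\dots,x_n$ and $y_1,\dots,y_j$, so this concept also contains $f$. Thus $Y$ is not shattered. □

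For fixed $d\ge2$ and $k=2^n\to\infty$, this is within a factor $2+o(1)$ of the best possible. Indeed, Sauer's lemma says that a class of VC dimension at most $d$ cuts out at most $M:=(N+1)^d$ subsets of any $N$ points. If its $k$-fold union shatters those points, then

$$2^N\le\binom{M+k-1}{k}\le(3+3M/k)^k.$$

Substituting the bound $N=O(k\log k)$ of [1] into $M$ gives $N\le(d-1+o(1))k\log k$. We do not determine the optimal constant.
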